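# RIVALS REPLACE REPETITIONS: BEST-LLM IDENTIFICATION FROM ONE JUDGMENT PER COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Large Language Model (LLM) with the best average score on a prompt pool can lose most of its pairwise comparisons, because a win does not record its margin. Independent repetitions would reveal the margin, but a preference tensor holds one judgment per pair and prompt. How small a lead can such data detect? We study $K$ models with independent binary judgments, whose Bradley-Terry scores differ by at most $B$ on each prompt and otherwise vary arbitrarily. We show that the other candidates can do the work of the missing repetitions. For fixed $B$, and uniformly in the pool size and query budget, the smallest detectable lead equals, up to a factor $e^{o(K)}$, the estimation error attainable when one pair is judged $K-1$ times per prompt. With unlimited data this lead is $\tanh(B/4)^{K+o(K)}$, and we find the exact exponential rate of data needed to reach it. We also give a simple algorithm for the case where $K$ is at least a $B$-dependent multiple of the logarithm of the inverse lead and the pool is large enough. It finds the winner with $\sum_j\Delta_j^{-2}$ labels, where $\Delta_j$ are the score gaps, up to logarithmic and $B$-dependent factors.

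## 1 INTRODUCTION

Choosing an LLM for an application often comes down to showing an annotator two responses and recording which is preferred. Anonymous (2027) formalize this task on a fixed prompt pool. Each prompt has its own Bradley-Terry (BT) scores, and a tensor stores one judgment for each model pair and prompt. Their algorithm, TOPS, spends most of its labels on the leader and its close challengers.

Their theory targets the *latent winner*, the model with the highest average score. It requires every gap to exceed a bias term of at least $(K-1)\rho^2/5$, where $\rho^2$ measures prompt heterogeneity. At fixed heterogeneity and bounded scores, this condition eventually fails as candidates are added.

Some obstacle is real. Suppose one model scores $4$ on a quarter of the prompts and $-1$ on the rest, while all others score $0$. It leads by $1/4$ on average but wins only about 45% of its comparisons. On a large pool, a pooled BT fit ranks it last. Independent repeated judgments on a prompt would address this (Aiyer & Shao, 2026), but the tensor contains none. We therefore ask: *With one judgment per triple and no assumption that the prompts agree, how small a lead can be detected, and with how many labels?*

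The answer comes from the models that a top-focused method discards. Comparing two contenders with a third model can produce an exact, independent copy of their own duel. We show that, on the exponential scale, each additional candidate is worth one full repetition, although its score on the prompt is unknown.

Our contributions assume independent binary BT judgments and a score range of at most $B$ on each prompt.

- We determine the smallest detectable lead for every pool size and budget, up to a factor $e^{o(K)}$ at fixed $B$ (Theorem 5.1). Its floor is $\tanh(B/4)^{K+o(K)}$ (Corollary 5.2).
- We show that comparing only within a shortlist leaves a floor set by the size of the shortlist, whatever the budget (Theorem 5.3).
- We give an elimination algorithm whose label complexity is optimal up to logarithmic and $B$-dependent factors, provided there are enough candidates and prompts (Theorem 5.4). Both conditions are necessary up to such factors.

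## 2 RELATED WORK

**Active Selection of LLMs** Dueling-bandit methods identify winners defined by pooled win rates (Gharat et al., 2026; Saad et al., 2026). The example above shows that such winners can differ from the latent winner. Anonymous (2027) relate the pooled BT winner to the latent winner when heterogeneity is small compared with the gap. Their regret analysis also grants a fresh outcome on every query. Our assumptions are not nested with theirs. We bound the scores on each prompt, and we need neither small heterogeneity nor repeated judgments.

**Average Utility under Heterogeneous Preferences** Gölz et al. (2025) show that one comparison per user does not identify the alternative with the best average utility. The closest work to ours is Aiyer & Shao (2026), who study how many independent repetitions of a comparison within a context are necessary and sufficient for ranking by average utility. That experiment is our benchmark. Our contribution is to match its power without repeating any comparison.

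**Conditional Inference and Incidental Parameters** Removing a nuisance score by conditioning on discordant outcomes is due to Rasch (1960). Ailon (2008) uses the same identity to analyze QuickSort under BT noise. Estimating a logarithm by a harmonic number is inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). Our algorithm combines these ideas with successive elimination (Even-Dar et al., 2006). In panel logit models, identified sets for average effects can shrink exponentially with the panel length (Chernozhukov et al., 2013; Davezies et al., 2021). There each unit has one nuisance parameter. Here each additional candidate brings a new one on every prompt.

**Functional Estimation by Polynomials** Polynomial approximation and its dual, moment matching, are standard tools (Lepski et al., 1999; Wu & Yang, 2016). Our lower bound uses the duality argument of Polyanskiy & Wu (2019). Our upper bound uses the weighted estimate of Hörmander (1990), following its familiar application to Bernstein-Walsh approximation theorems.

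## 3 PROBLEM SETUP

**Setup** There are $K\ge3$ models and $N$ prompts. Model $i$ has score $s_{i,n}$ on prompt $n$ and average score $w_i=N^{-1}\sum_n s_{i,n}$. The latent winner is $i^*=\arg\max_i w_i$. The gaps are $\Delta_j=w_{i^*}-w_j$, and the lead is $\Delta_{\min}=\min_{j\ne i^*}\Delta_j$.

**Pairwise Preference Oracle** For each $i<j$ and each $n$, one label $J_{ijn}=-J_{jin}\in\{\pm1\}$ is drawn independently, with

$$\Pr(J_{ijn}=1)=\sigma(s_{i,n}-s_{j,n}),\qquad \sigma(x)=1/(1+e^{-x}).$$

Its mean is $\tanh((s_{i,n}-s_{j,n})/2)$. We set $J_{iin}=0$ and omit $n$ when the prompt is fixed.

**Sequential Protocol** The learner adaptively reveals entries of $J$ and then recommends a model. Entries are never redrawn. A learner has *depth* $L$ if, on each prompt, no model appears in more than $L$ of its queries. Every learner has depth $K-1$.

**The Repetition Benchmark** Suppose instead that a pair with margin $\theta\in[-B,B]$ could be judged $L$ times, giving $X\sim\mathrm{Bin}(L,\sigma(\theta))$ wins. For $h:\{0,\dots,L\}\to\mathbb R$, define

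$$\operatorname{bias}(h)=\sup_{|\theta|\le B}|\mathbb E_\theta h(X)-\theta|,\qquad \operatorname{rms}(h)=\sup_{|\theta|\le B}\big(\mathbb E_\theta h(X)^2\big)^{1/2}.$$

The best bias-variance bound for averaging such estimates over $M$ prompts is

$$\mathcal E_L(M)=\inf_h\Big\{\operatorname{bias}(h)+\operatorname{rms}(h)/\sqrt M\Big\}.$$

This is a convex program in $L+1$ variables.

## 4 METHODS

Fix a prompt and two models $i,j$ with margin $\theta=s_i-s_j$. We call the other $K-2$ models *yardsticks*. Three observations guide the construction.

1. Averaging over prompts removes noise but keeps bias, so we need nearly unbiased estimates of $\theta$.
2. A yardstick that separates $i$ from $j$ reproduces their duel, whatever its own score.
3. Yardsticks with similar scores act like repeated comparisons with one opponent. The errors of different groups can be made to multiply.

**Yardstick Signs** Query $J_{ik}$ and $J_{jk}$. If they differ, record the sign $J_{ik}$. The score of $k$ cancels:

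$$\Pr(J_{ik}=1\mid J_{ik}\ne J_{jk})=\sigma(\theta).\tag{1}$$

**Runs and Elimination** A *run* reads unused yardsticks until the recorded sign changes. If the first sign $\xi$ occurs $l$ times before the change, the run outputs

$$\xi\,(1+1/2+\dots+1/l).\tag{2}$$

With unlimited yardsticks this is exactly unbiased for $\theta$. Algorithm 1 in Appendix A averages runs over prompts and eliminates models in phases. Eliminated models remain in use as yardsticks.

**Sorted Blocks** Runs ignore many labels, so the sharp exponent needs a second estimator. Sort the yardsticks by their wins against each other. Cut the list into $q$ consecutive blocks of size $m+3$, discarding fewer than $m+3$ leftover models. For $v\in[-1,1]$, put

$$Q_v(z_1,z_2)=1-z_1z_2+v(z_1-z_2).$$

Let $G_v$ be a polynomial approximation to $1/Q_v$ of degree at most $m+2$ in each variable. We choose $m$ and $G_v$ in Appendix C.

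In a block, let $y,y'$ be the labels of $i,j$ against its first yardstick. Use the other $m+2$ yardsticks to form a statistic $\widehat G_v$. To do so, replace each power $z_1^d$ in $G_v$ by the average product of $d$ distinct labels of $i$, and treat $z_2$ and $j$ in the same way. Set

$$A_v=(y-y')\widehat G_v,\qquad Z_v=1-Q_v(y,y')\widehat G_v.$$

**Multiplying the Errors** Indexing blocks by $a$, we estimate the margin by

$$\widehat\theta=\int_{-1}^1\sum_{a=1}^q A_{v,a}\prod_{a'<a}Z_{v,a'}\,dv.\tag{3}$$

For all yardstick scores, and conditionally on the sorting,

$$|\mathbb E\widehat\theta-\theta|\le|\theta|\,\sup_v\prod_{a=1}^q|\mathbb EZ_{v,a}|.\tag{4}$$

A badly sorted block spoils only its own factor. Appendix B derives these expressions.

## 5 THEORY

**Assumption 5.1 (Bounded Range).** For a known $B>0$, we have $|s_{i,n}-s_{j,n}|\le B$ for all $i,j,n$.

The *resolution* $\Delta^*(K,N,T)$ is the infimum of all $\Delta>0$ with the following property. Some learner using at most $T$ queries returns $i^*$ with probability at least $3/4$ on every pool of size $N$ that satisfies Assumption 5.1 and has $\Delta_{\min}\ge\Delta$. Write

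$$M=\min\{N,T\},\qquad r=\tanh(B/4).$$

The positive constants $c_B,C_B$ depend only on $B$.

**Theorem 5.1 (Rivals Replace Repetitions).** For all $K\ge3$ and $N,T\ge1$,

$$\frac{c_B}{\sqrt K}\,\mathcal E_{K-1}(M)\ \le\ \Delta^*(K,N,T)\ \le\ \exp\!\Big(C_B\frac{K\log\log K}{\log K}\Big)\,\mathcal E_{K-1}(M).$$

The upper bound is a general conversion. Every estimator based on $K-1$ repetitions has a counterpart based on one round robin, with the same bias and root mean square up to subexponential factors (Lemma C.5). The lower bound covers every adaptive choice of pairs and prompts. Thus the two experiments have the same error exponent at every sample size.

**Corollary 5.2 (The Floor and Its Price).** Always $\Delta^*(K,N,T)\ge c_Br^K/K^{3/2}$. Now fix $B$ and let $K\to\infty$, with $N$ and $T$ depending on $K$. Then

$$\Delta^*(K,N,T)^{1/K}\to\tanh(B/4)\quad\Longleftrightarrow\quad\liminf_{K\to\infty} M^{1/K}\ge4\coth^2(B/2).$$

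The detectable lead therefore falls exponentially as candidates are added. Since $2\coth(B/2)=(1+r^2)/r$, reaching the floor takes exponentially more labels than the inverse squared lead.

**Theorem 5.3 (The Cost of a Shortlist).** Let $1\le L\le K-1$. The resolution of learners of depth $L$ is at least

$$c_B\,\mathcal E_L(M)/\sqrt L.$$

In particular, it is at least a $B$-dependent positive constant times $r^L/L^{3/2}$, for every $K$, $N$ and $T$.

A learner that compares at most $L+1$ models on each prompt has depth $L$. No budget takes it below this floor. The upper bound in Theorem 5.1 holds however weak the other candidates are, within the range $B$. A model with no chance of winning can therefore be needed to decide between those that have one.

The subexponential factor in Theorem 5.1 is too coarse for moderate budgets. The next result covers that regime.

**Theorem 5.4 (Label Complexity).** Suppose Assumption 5.1 holds, $\Delta_{\min}>0$ and $\delta\in(0,1/4)$. Put

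$$\bar\Delta_j=\min\{\Delta_j,1\},\qquad \bar\Delta=\min\{\Delta_{\min},1\},\qquad \iota=(1+B^2)e^B\log\frac{K\log(8/\bar\Delta)}{\delta}.$$

(i) There is a universal constant $C$ with the following property. If

$$K\ge Ce^B\log\frac{2+B}{\bar\Delta}\qquad\text{and}\qquad KN\ge\frac{C\iota}{\bar\Delta^2},\tag{5}$$

then, with probability at least $1-\delta$, Algorithm 1 returns $i^*$ after at most $C\iota\sum_{j\ne i^*}\bar\Delta_j^{-2}$ queries. On the same event, the gaps of its recommendations, summed over all rounds, total at most $C(1+B)\iota\sum_{j\ne i^*}\bar\Delta_j^{-1}$.

(ii) Suppose the pool has range at most $B/3$. Consider any learner that errs with probability at most $\delta$ on all pools of the same size with range at most $B$ and lead at least $\Delta_{\min}$. On this pool, its expected number of queries is at least $\log(1/(2.4\delta))\sum_{j\ne i^*}\Delta_j^{-2}$.

Algorithm 1 does not know the gaps, and $\rho^2$ appears nowhere in its guarantee. Both conditions in (5) are needed in the worst case, up to logarithmic and $B$-dependent factors. The first is needed by Corollary 5.2, and the second by Theorem 5.1 together with $\mathcal E_{K-1}(M)\ge B/\sqrt N$. Appendix C contains the proofs.

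## 6 CONCLUSION

Under bounded per-prompt BT scores, one round robin among $K$ models has the same error exponent as $K-1$ repetitions of one comparison. Eliminating a model as a candidate and dropping it as an opponent are therefore separate decisions.

**Limitations** The yardstick identity relies on the logistic link and on independence across pairs. Theorem 5.1 is sharp only on the exponential scale at fixed $B$, and its polynomials come from an existence argument. We do not show that the dependence on $B$ in Theorem 5.4 is optimal. Our constants are too large to give a useful guarantee for twenty models, and we report no experiments.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. They have not been independently checked.

## A YARDSTICK ELIMINATION ALGORITHM

Put $\kappa=3+B^2/2$. An entry of $J$ that has already been revealed is reused.

**Subroutine** $\mathrm{Margin}(i,j,\varepsilon,\delta)$

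1. Set $S=\lceil4\kappa\varepsilon^{-2}\log(3/\delta)\rceil$, $N'=\min\{N,S\}$ and $R=\lceil S/N'\rceil$.
2. Draw $N'$ prompts uniformly without replacement.
3. On each drawn prompt $n$, scan the yardsticks in index order and perform $R$ consecutive runs. Let $Y_n$ be their mean output, or $0$ if the yardsticks run out.
4. Return the mean of the $Y_n$.

**Algorithm 1** Yardstick Elimination

Start with $\mathcal C=\{1,\dots,K\}$ and any recommendation. For $\ell=1,2,\dots$, until $|\mathcal C|=1$:

1. Set $\varepsilon_\ell=2^{-\ell}$ and $\delta_\ell=\delta/(2K\ell^2)$.
2. Set $\widehat w_1=0$, and $\widehat w_j=\mathrm{Margin}(j,1,\varepsilon_\ell,\delta_\ell)$ for $j\in\mathcal C\setminus\{1\}$.
3. Recommend a maximizer of $\widehat w_j$ over $\mathcal C$.
4. Remove from $\mathcal C$ every model whose estimate is more than $2\varepsilon_\ell$ below this maximum.

## B DERIVATIONS OF EXPRESSIONS IN SECTION 4

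### B.1 Equations (1) and (2)

Write $x_k=e^{s_k}$. Yardstick $k$ records $+1$ and $-1$ with respective probabilities

$$\frac{x_ix_k}{(x_i+x_k)(x_j+x_k)}\qquad\text{and}\qquad\frac{x_jx_k}{(x_i+x_k)(x_j+x_k)}.$$

Their ratio is $e^\theta$, which proves (1). The reciprocal of the first is $1+x_k/x_i+x_j/x_k+x_j/x_i\le4e^B$. By symmetry, both probabilities are at least

$$\beta:=e^{-B}/4.$$

Extend the list by infinitely many fictitious yardsticks of score $s_i$. By (1), the recorded signs are i.i.d., and so are the outputs of consecutive runs.

Attach the signs to the arrivals of an independent unit-rate Poisson process. The first arrival times $E_+,E_-$ of the two signs are independent exponentials with rates $\sigma(\theta)$ and $\sigma(-\theta)$. Hence $\log(E_-/E_+)$ is $\theta$ plus a standard logistic variable.

The expected logarithm of the $(l+1)$st arrival time exceeds that of the first by $1+\dots+1/l$. So the output $Y$ in (2) is the conditional expectation of $\log(E_-/E_+)$ given the signs. It follows that $\mathbb EY=\theta$, and Jensen's inequality gives

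$$\mathbb Ee^{\lambda(Y-\theta)}\le\frac{\pi\lambda}{\sin\pi\lambda}\le e^{2\lambda^2}\qquad(|\lambda|\le1/2).\tag{6}$$

For the last inequality, $\lambda^{-2}\log(\pi\lambda/\sin\pi\lambda)$ increases with $|\lambda|$ and is below $2$ at $1/2$.

### B.2 Equation (4)

The sorting uses no label involving $i$ or $j$. Given the sorting, the blocks are independent. Within a block, $y$, $y'$ and $\widehat G_v$ are independent.

Let $t_1=\mathbb Ey$, $t_2=\mathbb Ey'$ and $t=\tanh(\theta/2)$. The addition formula for $\tanh$ gives $(t_1-t_2)/(1-t_1t_2)=t$. Therefore

$$\frac{t_1-t_2}{Q_v(t_1,t_2)}=\psi_v:=\frac{t}{1+vt},\qquad\text{and so}\qquad \mathbb EA_{v,a}=\psi_v\,(1-\mathbb EZ_{v,a}).$$

The factor $\psi_v$ is the same in every block. The expected sum in (3) thus telescopes to $\psi_v(1-\prod_a\mathbb EZ_{v,a})$. Since $\psi_v$ has constant sign and $\int_{-1}^1\psi_v\,dv=\theta$, Equation (4) follows.

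## C PROOF OF THEOREMS

### C.1 Analysis Setup

Until Appendix C.5, constants $c,C>0$ depend only on $B$ and may change between lines. Put

$$\tau=\tanh(B/2)=\frac{2r}{1+r^2},\qquad I=[-\tau,\tau],\qquad f(z)=2\operatorname{artanh}z.$$

A label with mean $t\in I$ has margin $f(t)$. Taking $h=0$, and noting that $\operatorname{bias}(h)+\operatorname{rms}(h)\ge B$ for every $h$, gives

$$B/\sqrt M\le\mathcal E_L(M)\le B.\tag{7}$$

Also $\Delta^*\le B$, since no admissible pool has a larger lead.

For $t\in I$ and $z\in\mathbb C$, define $\Lambda_t(z)>0$ by

$$\Lambda_t(z)^2=1+\frac{|z-t|^2}{1-t^2}=\frac{1+|z|^2-2t\operatorname{Re}z}{1-t^2}=\frac{|1+z|^2}{2(1+t)}+\frac{|1-z|^2}{2(1-t)}.\tag{8}$$

The function $\Lambda_t$ is $C$-Lipschitz. By Cauchy-Schwarz, $|1+z|+|1-z|\le2\Lambda_t(z)$. In particular, $\Lambda_t(z)\ge\max\{1,|z|\}$.

Let $\varrho(z)\ge1$ solve $\varrho+1/\varrho=(|z-\tau|+|z+\tau|)/\tau$. Bernstein's classical inequality states that a polynomial $P$ of degree at most $d$ satisfies $|P(z)|\le\varrho(z)^d\max_I|P|$. We use it with

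$$\varrho(z)\le(2/\tau)\Lambda_t(z),\qquad \varrho(z)\le1+C\sqrt{\operatorname{dist}(z,I)}\quad\text{when }\operatorname{dist}(z,I)\le1.\tag{9}$$

For a polynomial $P$ of degree at most $d$, let $\widehat P$ be the unique symmetric multi-affine function of $d$ labels with $\widehat P(z,\dots,z)=P(z)$. For i.i.d. labels of mean $t$, it has mean $P(t)$. We write $\|\widehat P\|_t$ for its root mean square. Every benchmark estimator $h(X)$ equals $\widehat P$ for $P(t)=\mathbb E h(X)$ and $d=L$. In two variables we use two independent groups of $d$ labels, as in Section 4.

### C.2 Shared Lemmas

**Lemma C.1 (Growth and Second Moments).** Let $t,t_1,t_2\in I$.

(i) Every polynomial $P$ of degree at most $d$ satisfies $|P(z)|\le\|\widehat P\|_t\,\Lambda_t(z)^d$.

(ii) If $P$ is entire and $|P(z)|\le V\Lambda_t(z)^d$ for all $z$, then $P$ is a polynomial of degree at most $d$ and $\|\widehat P\|_t\le(d+1)V$.

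(iii) If $G$ is entire and $|G(z_1,z_2)|\le V\Lambda_{t_1}(z_1)^d\Lambda_{t_2}(z_2)^d$ everywhere, then $G$ is a polynomial of degree at most $d$ in each variable and $\|\widehat G\|_{t_1,t_2}\le(d+1)^2V$.

*Proof.* Write $P(z)=\sum_kc_k(z-t)^k$. Then $\widehat P=\sum_kc_k\binom dk^{-1}e_k(y_1-t,\dots,y_d-t)$, where $e_k$ is the elementary symmetric polynomial. Distinct products of centered labels are orthogonal, so

$$\|\widehat P\|_t^2=\sum_{k=0}^d|c_k|^2(1-t^2)^k\Big/\binom dk.\tag{10}$$

Cauchy-Schwarz gives (i).

For (ii), Cauchy's estimate on $|z-t|^2=x(1-t^2)$ gives $|c_k|^2(1-t^2)^k\le V^2(1+x)^dx^{-k}$ for every $x>0$. Hence $c_k=0$ for $k>d$. For $k\le d$,

$$\inf_{x>0}(1+x)^dx^{-k}\le(d+1)\binom dk.$$

Indeed, at $x=k/(d-k)$ the $k$th term of the binomial expansion is the largest, and the cases $k=0,d$ follow by limits. Substituting in (10) proves (ii). The same computation in each variable proves (iii). ∎

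**Lemma C.2 (Chebyshev Bounds).** Every $h$ on $\{0,\dots,L\}$ has $\operatorname{bias}(h)\ge2r^{L+2}/(L+2)$. For each odd $d\le L$, it also satisfies

$$\frac{2r^d}{d}\le\operatorname{bias}(h)+\operatorname{rms}(h)\sum_{\substack{d\le k\le L\\k\text{ odd}}}\binom Lk^{1/2}\binom{k}{(k-d)/2}(\tau/2)^k.\tag{11}$$

Some $h$ has $\operatorname{bias}(h)\le Cr^L$ and $\operatorname{rms}(h)\le4L(L+1)(1+r^2)^L$.

*Proof.* We have

$$f(\tau\cos\phi)=\log\frac{1+2r\cos\phi+r^2}{1-2r\cos\phi+r^2}=4\sum_{d\text{ odd}}\frac{r^d}{d}\cos d\phi.$$

Let $P(t)=\sum_kc_kt^k$ be the mean of $h$. Integrating $(f-P)(\tau\cos\phi)$ against $\pi^{-1}\cos d\phi$ on $[0,\pi]$ gives, for odd $d$,

$$\Big|\frac{2r^d}{d}-\sum_{\substack{d\le k\le L\\k\text{ odd}}}c_k\binom k{(k-d)/2}(\tau/2)^k\Big|\le\operatorname{bias}(h).$$

For odd $d\in\{L+1,L+2\}$ the sum is empty, which proves the first claim. Equation (10) at $t=0$ gives $|c_k|\le\binom Lk^{1/2}\operatorname{rms}(h)$, which proves (11).

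For the last claim, truncate the cosine series at degree $L$. The resulting polynomial $P$ has error at most $Cr^L$ on $I$. Apply Bernstein's inequality and (9) to each term. Since $2r/\tau=1+r^2$, we get $|P(z)|\le4L(1+r^2)^L\Lambda_t(z)^L$ for every $t\in I$. Now use Lemma C.1(ii). ∎

The next lemma turns an estimator for $K-1$ repetitions into a polynomial for one short block. It preserves the bias and variance exponents per label.

**Lemma C.3 (Block Polynomials).** Let $h$ be defined on $\{0,\dots,K-1\}$, with $b=\operatorname{bias}(h)\le B$. Put

$$V=\max\{1,\operatorname{rms}(h)\},\qquad b_1=b^{1/(K+1)},\qquad V_1=V^{1/(K+1)}.$$

Then $b_1\ge e^{-C}$ and $V_1\le e^C$. There is also $m_0=m_0(B)\ge2$ with the following property. For each integer $m\in[m_0,\log K]$, there are real polynomials $G_v$, piecewise constant in $v\in[-1,1]$ and of degree at most $m+2$ in each variable, such that

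$$|1-Q_vG_v|(t_1,t_2)\le m^Cb_1^m,\qquad\|\widehat G_v\|_{t_1,t_2}\le m^CV_1^m\qquad(t_1,t_2\in I).\tag{12}$$

*Proof.* Let $P$ be the mean of $h$. Lemma C.2 gives $b\ge e^{-CK}$. Since $|P|\le2B$ on $I$, Bernstein's inequality, (9) and Lemma C.1(ii) give $V\le e^{CK}$.

Put $\eta=m^{-2}$. Choose $m_0$ so large that the $4\eta$-neighborhood of $I$ lies in the disc $|z|\le(1+\tau)/2$. This disc then lies inside $|z|<1-\eta$.

*Step 1: a polynomial that is small near $I$.* Define

$$\Omega(z)=1-\tfrac12(1-z^2)P'(z).$$

Then $\Omega(1)=1$, and $\Omega=\frac12(1-z^2)(f-P)'$ on the unit disc.

Because $b\ge e^{-CK}$, a Taylor polynomial $\tilde f$ of degree at most $CK$ approximates $f$ within $b$ on $|z|\le(1+\tau)/2$. On $I$ we have $|\tilde f-P|\le2b$. Bernstein's inequality gives $|f-P|\le3be^{CK/m}$ within distance $4\eta$ of $I$. Cauchy's estimate then gives

$$|\Omega(z)|\le3m^2be^{CK/m}\qquad\text{when }\operatorname{dist}(z,I)\le3\eta.$$

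Lemma C.1(i) and Cauchy's estimate with radius $1/K$ give $|P'(z)|\le CKV\Lambda_t(z)^{K-1}$. Hence $|\Omega(z)|\le CKV\Lambda_t(z)^{K+1}$ for all $z\in\mathbb C$ and $t\in I$.

Let $\Psi=|\Omega|^{1/(K+1)}$. Its logarithm is subharmonic. Since $m\le\log K$,

$$\Psi(1)=1,\qquad\Psi\le e^{C/m}b_1\ \text{ within }3\eta\text{ of }I,\qquad\Psi\le e^{C/m}V_1\Lambda_t\ \text{ for all }t\in I.$$

*Step 2: spreading the value at $1$ around the circle.* Define

$$\Phi(z)=\max\big\{\Psi(\lambda z'):\ 1\le\lambda\le1+\eta,\ |z'|=|z|,\ |\operatorname{Re}z'|\ge|\operatorname{Re}z|\big\}.$$

This function is upper semicontinuous by compactness. We check that $\log\Phi$ is subharmonic.

Fix $z_0$ and a maximizer $(\lambda,z_0')$. There is a rotation or reflection $O$ with $Oz_0=z_0'$ and $|\operatorname{Re}Oz|\ge|\operatorname{Re}z|$ near $z_0$. If $|\operatorname{Re}z_0'|>|\operatorname{Re}z_0|$, take the rotation. Otherwise take the appropriate map $z\mapsto\pm z$ or $z\mapsto\pm\bar z$. Near $z_0$, the function $\log\Phi$ lies above the subharmonic function $\log\Psi(\lambda Oz)$, with equality at $z_0$. This proves the local sub-mean inequality.

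The function $\Phi$ has three further properties.

(a) $\Phi(z)\ge1$ when $1-\eta/2\le|z|\le1$. Take $z'=|z|$ and $\lambda=1/|z|$.

(b) $\Phi(z)\le e^{C/m}b_1$ within distance $\eta$ of $I$. Every admissible $z'$ has $|\operatorname{Im}z'|\le\eta$ and $|z'|\le\tau+\eta$, so $\lambda z'$ is within $3\eta$ of $I$.

(c) $\Phi(z)\le e^{C/m}V_1\Lambda_t(z)$ for all $z$ and all $t\in I$. Given $z'$, choose $t'=\pm|t|$ with the sign of $\operatorname{Re}z'$. By (8), $\Lambda_{t'}(z')\le\Lambda_t(z)$. Also $\Lambda_{t'}(\lambda z')\le(1+C\eta)\Lambda_{t'}(z')$.

*Step 3: approximating $1/Q_v$.* On the open unit bidisc,

$$Q_v=(1-z_1)(1-z_2)\Big[\frac{1+v}2\cdot\frac{1+z_1}{1-z_1}+\frac{1-v}2\cdot\frac{1+z_2}{1-z_2}\Big].$$

Since $\operatorname{Re}\frac{1+z}{1-z}\ge(1-|z|)/2$, we have $|Q_v|\ge c\eta^3$ on the bidisc of radius $1-\eta/4$.

Choose a smooth cutoff $0\le\chi\le1$ supported in that bidisc, equal to $1$ on the bidisc of radius $1-\eta/2$, and with $|\bar\partial\chi|\le C/\eta$. Put

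$$g=\bar\partial(\chi/Q_v),\qquad\varphi(z_1,z_2)=2m\log\max\{\Phi(z_1),\Phi(z_2)\}.$$

The function $\varphi$ is plurisubharmonic. By (a), it is nonnegative on the support of $g$.

We use Hörmander (1990, Theorem 4.4.2). If $\varphi$ is plurisubharmonic on $\mathbb C^2$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial u=g$ has a solution with

$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Here the right side is at most $m^C$. The function $G_v=\chi/Q_v-u$ is entire. On any ball $\mathcal B$ of radius $\eta$, the root mean square of $u$ is at most

$$m^C\sup_{\mathcal B}\,(1+|z|^2)\,e^{\varphi/2}.\tag{13}$$

If $\mathcal B$ is centered in $I^2$, then $u=1/Q_v-G_v$ is holomorphic on $\mathcal B$. The mean value inequality, (13) and (b) give the first bound in (12).

For an arbitrary center $z$, apply the mean value inequality to $G_v$. Use $|\chi/Q_v|\le m^C$, (13), (c) and $1+|z|^2\le3\Lambda_{t_1}(z_1)^2\Lambda_{t_2}(z_2)^2$. This gives

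$$|G_v(z)|\le m^CV_1^m\,\Lambda_{t_1}(z_1)^{m+2}\Lambda_{t_2}(z_2)^{m+2}\qquad(t_1,t_2\in I).$$

The factor $V_1^m$ appears only once because $\varphi$ is defined by a maximum. Lemma C.1(iii) now gives the degree bound and the second bound in (12).

Taking real parts of the coefficients preserves (12). A polynomial chosen for one $v$ works for all nearby $v$ if the first bound is doubled. By compactness, the choice can be made piecewise constant. ∎

**Lemma C.4 (Sorting).** Call the largest score difference within a block its spread. With probability at least $1-2^Ke^{-K^{3/2}/2}$, the spreads of the sorted blocks sum to at most $CK^{3/4}$.

*Proof.* Let $K'=K-2$, and let all indices range over yardsticks. They are sorted by $U_k=\sum_lJ_{kl}/K'\in[-1,1]$. Its mean is $F(s_k)$, where

$$F(s)=\frac1{K'}\sum_l\tanh\frac{s-s_l}2.$$

Between the smallest and largest scores, $F'\ge(1-\tau^2)/2$.

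For fixed signs $\xi_k\in\{\pm1\}$,

$$\sum_k\xi_k(U_k-\mathbb EU_k)=\frac1{K'}\sum_{k<l}(\xi_k-\xi_l)(J_{kl}-\mathbb EJ_{kl}).$$

The right side has at most $K'^2/4$ nonzero independent terms, each in an interval of length $4/K'$. By Hoeffding's inequality, it exceeds $x$ with probability at most $e^{-x^2/2}$. A union bound over the signs gives $\sum_k|U_k-F(s_k)|\le K^{3/4}$ with the stated probability.

The ranges of $U_k$ over consecutive blocks sum to at most $2$. The ranges of $F(s_k)$ therefore sum to at most $2+K^{3/4}$. The lower bound on $F'$ finishes the proof. ∎

**Lemma C.5 (Simulation of Repetitions).** Let $K\ge K_0(B)$ and $\Gamma=\exp(CK\log\log K/\log K)$. For every $h$ on $\{0,\dots,K-1\}$ and every pair $i,j$, there is a statistic $\widehat\theta$ of the labels on one prompt such that, for all scores of range at most $B$,

$$|\mathbb E\widehat\theta-(s_i-s_j)|\le\Gamma\operatorname{bias}(h),\qquad(\mathbb E\widehat\theta^2)^{1/2}\le\Gamma\max\{1,\operatorname{rms}(h)\}.$$

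*Proof.* If $\operatorname{bias}(h)>B$, take $\widehat\theta=0$. Otherwise use (3), with the polynomials and notation of Lemma C.3.

At $t_1=t_2=0$, every input to $\widehat G_v$ has probability $2^{-2(m+2)}$. So (12) and $V_1\le e^C$ imply $|A_v|,|Z_v|\le e^{Cm}$ for every outcome.

If all yardsticks in a block have the same score, (12) gives

$$|\mathbb EZ_v|\le m^Cb_1^m,\qquad(\mathbb EA_v^2)^{1/2},\ (\mathbb EZ_v^2)^{1/2}\le m^CV_1^m.\tag{14}$$

Suppose the block has spread at most $\omega$. Moving all its scores to that of its first yardstick changes the law of its labels by at most $(m+3)\omega/2$ in total variation. The first and second moments in (14) change by at most $\omega e^{Cm}$.

Since $b_1\ge e^{-C}$, there is therefore $C_1\ge1$, depending only on $B$, such that (14) holds with a larger $C$ whenever the spread is at most $e^{-C_1m}$. Call such a block *tight*. Every other block satisfies (14) with an extra factor $e^{Cm}$.

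Choose $m=\lfloor\log K/(8C_1)\rfloor$, so that $e^{-C_1m}\ge K^{-1/8}$. On the event of Lemma C.4, at most $CK^{7/8}$ blocks fail to be tight. Condition on a sorting in this event. Equation (4) gives

$$|\mathbb E\widehat\theta-\theta|\le B\,(m^Cb_1^m)^q\,e^{CmK^{7/8}}.$$

Minkowski's inequality and independence of the blocks give

$$(\mathbb E\widehat\theta^2)^{1/2}\le2q\,(m^CV_1^m)^q\,e^{CmK^{7/8}}.$$

Here $q=\lfloor(K-2)/(m+3)\rfloor$, so $0\le K+1-mq\le CK/m$. Thus $b_1^{mq}\le be^{CK/m}$ and $V_1^{mq}\le V$. The remaining factors are at most $\exp(CK\log m/m)$, as required.

Off the event of Lemma C.4, use $|\widehat\theta|\le e^{CK}$. This case adds at most $e^{CK-K^{3/2}/2}$ to the bias and to the second moment. For large $K$, that is below both $b$ and $1$. ∎

### C.3 Proof of Theorems 5.1 and 5.3

*Proof of the upper bound in Theorem 5.1.* For $K<K_0$, use $\Delta^*\le B$ and Lemma C.2, and enlarge $C_B$. For $M<K^2$, Equation (7) gives $\Delta^*\le B\le K\mathcal E_{K-1}(M)$.

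Otherwise draw $M'=\lfloor M/K^2\rfloor$ prompts without replacement and reveal all their labels. This uses at most $T$ queries. Fix $h$, with $b=\operatorname{bias}(h)$ and $V=\max\{1,\operatorname{rms}(h)\}$. Set $\widehat w_1=0$. For $j\ne1$, let $\widehat w_j$ be the average of the statistic of Lemma C.5 for the pair $j,1$.

The mean of $\widehat w_j$ is within $\Gamma b$ of $w_j-w_1$. The labels and the sampling of prompts each contribute at most $\Gamma^2V^2/M'$ to its variance. By Chebyshev's inequality and a union bound, with probability at least $3/4$ every error is at most

$$\Gamma b+\Gamma V\sqrt{8K/M'}\le\Gamma\big(b+4K^{3/2}V/\sqrt M\big).$$

The largest estimate identifies $i^*$ whenever the lead exceeds twice this quantity. Optimize over $h$, and use (7) to absorb the $1$ in the definition of $V$. ∎

*Proof of Theorem 5.3.* Write $\mathcal E=\mathcal E_L(M)$. We use the fact that two Bernoulli laws whose logits differ by $x$ have KL divergence at most $x^2/8$.

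*Case 1: $\mathcal E<640B/\sqrt M$.* For $\Delta\le B$, consider two pools. In the first, model 1 always scores $\Delta$ and all others score $0$. The second exchanges models 1 and 2.

A learner of depth $L$ sees at most $2LM$ labels involving these models, each with divergence at most $\Delta^2/2$. Success on both pools needs total variation at least $1/2$. Pinsker's inequality then forces $LM\Delta^2\ge1/2$. The resolution is thus at least $\min\{B,(2LM)^{-1/2}\}\ge c\mathcal E/\sqrt L$.

*Case 2: $\mathcal E\ge640B/\sqrt M$.* For a signed measure $\nu$ on $[-B,B]$, write $p_\nu(x)=\int\Pr_\theta(X=x)\,d\nu$. Let $\nu$ range over measures of total variation norm at most $1$, and $\pi$ over probability measures. Then

$$\mathcal E=\inf_h\max_{\nu,\pi}\Big\{\int\theta\,d\nu-\sum_xh(x)p_\nu(x)+M^{-1/2}\Big(\sum_xh(x)^2p_\pi(x)\Big)^{1/2}\Big\}.$$

The expression is convex and continuous in $h$. It is concave and weak-* continuous on a compact convex set of pairs $(\nu,\pi)$. Sion's minimax theorem lets us exchange the two operations. By Cauchy-Schwarz, the infimum over $h$ equals $\int\theta\,d\nu$ if

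$$\sum_xp_\nu(x)^2/p_\pi(x)\le1/M,\tag{15}$$

and equals $-\infty$ otherwise. So some pair satisfies (15) and $\int\theta\,d\nu=\mathcal E$.

Reflecting both measures and negating $\nu$ gives another such pair. Condition (15) is convex, so by averaging we may take $\nu$ odd and $\pi$ even. Define the probability measures

$$\pi_\pm=\tfrac12\pi+\tfrac12|\nu|+\tfrac12(1-\|\nu\|)\delta_0\pm\tfrac18\nu.$$

Their means are $\pm\mathcal E/8$, and both dominate $\pi/2$. By (15), the $\chi^2$ divergence between $p_{\pi_+}$ and $p_{\pi_-}$ is at most $1/(8M)$ in either direction. The same bound holds for the KL divergence.

Generate the $N$ prompts independently. On each, choose one *special* model uniformly from $\{1,2\}$ and give all others score $0$. Under hypothesis 1, the special score has law $\pi_+$ for model 1 and $\pi_-$ for model 2. Hypothesis 2 exchanges these laws.

The averages $w_1,w_2$ have means $\pm\mathcal E/16$ and variances at most $B^2/M$. With probability at least $0.98$, both are within $\mathcal E/64$ of their means. In that event, under hypothesis $k$, model $k$ leads by at least $\mathcal E/32$.

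The learner visits at most $M$ prompts. Its observations on one prompt can be simulated from the identity of the special model and the number of wins in $L$ independent comparisons. Indeed, these $L$ labels are exchangeable, and all other labels are fair coins.

The two transcript laws therefore have KL divergence at most $1/8$ and total variation at most $1/4$. A learner that succeeds at lead $\mathcal E/32$ would force total variation at least $2(0.98)(0.75)-1=0.47$. Hence the resolution is at least $\mathcal E/32$.

Lemma C.2 gives the explicit floor. Taking $L=K-1$ proves the lower bound in Theorem 5.1. ∎

### C.4 Proof of Corollary 5.2

*Proof.* The first claim is Theorem 5.3 with $L=K-1$. By Theorem 5.1 and Lemma C.2, it remains to decide when $\mathcal E_{K-1}(M)\le r^Ke^{o(K)}$.

The estimator in Lemma C.2 gives

$$\mathcal E_{K-1}(M)\le Cr^K+4K^2(1+r^2)^K/\sqrt M.$$

Since $(1+r^2)/r=2/\tau$, the condition $M\ge(2/\tau)^{2K}e^{-o(K)}$ is sufficient.

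Conversely, suppose $\operatorname{bias}(h)$ and $\operatorname{rms}(h)/\sqrt M$ are both at most $r^Ke^{o(K)}$. Choose an odd $d\le K-1$ with $d=K-o(K)$ and $r^d/d\ge\operatorname{bias}(h)$. Both binomial coefficients in (11) are then $e^{o(K)}$, uniformly over the sum. Thus

$$\operatorname{rms}(h)\ge(2r/\tau)^Ke^{-o(K)},$$

and so $M\ge(2/\tau)^{2K}e^{-o(K)}$. Finally, $2/\tau=2\coth(B/2)$. ∎

### C.5 Proof of Theorem 5.4

In this subsection, $C$ is universal.

**Lemma C.6 (Margin Estimates).** Let $\varepsilon\le1$, and suppose

$$\beta(K-2)\ge\max\{32\log(2\kappa/\varepsilon),\ 8S/N\}.$$

With probability at least $1-\delta$, $\mathrm{Margin}(i,j,\varepsilon,\delta)$ is within $\varepsilon$ of $w_i-w_j$ and uses at most $18S/\beta$ queries.

*Proof.* Either $R=1$ or $R\le2S/N$, so $R\le\beta(K-2)/4$.

A run needs two successes: a first sign, and then the opposite sign. Given the past, each yardstick supplies the next success with probability at least $\beta$. By the Chernoff bound, the yardsticks on one prompt run out with probability at most

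$$\Pr\big(\mathrm{Bin}(K-2,\beta)<2R\big)\le e^{-\beta(K-2)/8}.$$

Put $\lambda=\varepsilon/(2\kappa)$ and $\theta_n=s_{i,n}-s_{j,n}$. Then $\lambda\le1/2$, $\lambda B\le1/4$ and $e^{-\beta(K-2)/16}\le\lambda^2$. Couple the runs with those on the infinite list of Appendix B.1. Equation (6) gives

$$\mathbb Ee^{\pm R\lambda(Y_n-\theta_n)}\le e^{2R\lambda^2}+e^{R/4-\beta(K-2)/8}\le e^{2R\lambda^2}+\lambda^2\le e^{3R\lambda^2}.$$

If $N'=N$, the sampled margins average exactly to $w_i-w_j$. Otherwise $R=1$, and Hoeffding's bound for sampling without replacement (Hoeffding, 1963, Section 6) gives

$$\mathbb E\exp\Big(\pm\lambda\sum_{n\text{ sampled}}(\theta_n-w_i+w_j)\Big)\le e^{N'\lambda^2B^2/2}.$$

The $Y_n$ are independent given the sample. In both cases, the error exceeds $\varepsilon$ with probability at most

$$2e^{-N'R(\lambda\varepsilon-\kappa\lambda^2)}=2e^{-N'R\varepsilon^2/(4\kappa)}\le2\delta/3.$$

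The call needs at most $2N'R\le4S$ successes. It therefore scans more than $\lceil8S/\beta\rceil$ yardsticks with probability at most $e^{-S}\le\delta/3$. Each scanned yardstick costs at most two queries. ∎

*Proof of Theorem 5.4(i).* Let $\ell_j$ be the first phase with $4\varepsilon_\ell<\bar\Delta_j$, so that $\varepsilon_{\ell_j}\ge\bar\Delta_j/8$. For a large enough $C$, condition (5) implies the hypothesis of Lemma C.6 in every phase up to $\max_j\ell_j$.

Draw the prompt sample for each model and phase in advance. Each estimate is then a function of $J$ and its own sample, whether or not the algorithm computes it. The estimates may share labels, which does not affect a union bound. With probability at least $1-K\sum_\ell\delta_\ell\ge1-\delta$, all of them satisfy the conclusion of Lemma C.6.

On this event, $i^*$ is never removed, and each $j\ne i^*$ is removed by phase $\ell_j$. Each call in phase $\ell$ costs at most $C\iota\varepsilon_\ell^{-2}$ queries. While the algorithm runs, at least half of the active models are suboptimal. The total cost is at most

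$$C\iota\sum_{j\ne i^*}\sum_{\ell\le\ell_j}4^\ell\le C\iota\sum_{j\ne i^*}\bar\Delta_j^{-2}.$$

The recommendation held during phase $\ell\ge2$ has gap at most $4\varepsilon_\ell$. In phase 1 its gap is at most $B$. Weighting the same sum by these gaps proves the second claim. ∎

*Proof of Theorem 5.4(ii).* Fix $j\ne i^*$ and raise its score on every prompt by $\Delta_j+\Delta_{\min}\le2\Delta_j\le2B/3$. The new pool has range at most $B$, and $j$ leads by $\Delta_{\min}$.

Only labels involving $j$ change in law, each by KL divergence at most $\Delta_j^2/2$. Let $T_j$ count the queries involving $j$. The chain rule and data processing, as in Kaufmann et al. (2016), give

$$\tfrac12\Delta_j^2\,\mathbb ET_j\ge\mathrm{KL}\big(\mathrm{Ber}(1-\delta)\,\|\,\mathrm{Ber}(\delta)\big)\ge\log\frac1{2.4\delta}.$$

Each query involves two models, so summing over $j$ proves the claim. ∎
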